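\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\m}{\mathbb{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the loss of superlinear convergence\\ on infinite-dimensional Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fernandes, Ferreira and Yuan proved that Newton's method on a finite-dimensional Riemannian manifold converges locally and superlinearly to a singularity at which the covariant derivative is continuous and invertible. They asked for an extension to infinite dimension. We show that there is none, for Newton's method or any other, if the covariant derivative is continuous as a map of the tangent bundle but not necessarily in operator norm. We work on any strong Riemannian manifold modelled on the separable infinite-dimensional Hilbert space, and allow all methods, deterministic or random, that examine the field near finitely many points per step. If the spectrum of the derivative at the singularity is known to lie in a compact set, then the infimum of the local linear rates that can be guaranteed is the convergence factor of polynomial iterations on that set. This factor is positive unless the set has capacity zero. For locally strongly convex functions whose Hessian at the minimizer has spectrum in $[1,\kappa]$, the infimum is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For spectrum on the unit circle, convergence can be forced to be arbitrarily slow.
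\end{abstract}

\section{Introduction}

Many problems of optimization and nonlinear analysis amount to finding a singularity of a vector field on a Riemannian manifold \cite{AMS}. When the unknown is a curve or a shape, the manifold has infinite dimension \cite{RW}. The basic fast method for such problems is Newton's method, which is usually analysed under a Lipschitz-type condition on the covariant derivative $\nabla X$. Fernandes, Ferreira and Yuan \cite[Theorem 1]{FFY} removed that condition in finite dimension: if $X$ is differentiable and $\nabla X$ is continuous and invertible at a singularity $p_*$, then the method converges superlinearly from all points near $p_*$. Their theorem has since been extended to retractions \cite{BFF} and to semismooth fields \cite{OF}.

The final section of \cite{FFY} asks for an infinite-dimensional version. One place where the dimension is used is \cite[Lemma 3]{FFY}, which passes from continuity of $\nabla X$ on each vector to continuity in operator norm. In infinite dimension these are different hypotheses. Under the second one the classical argument goes through (Remark~\ref{re:norm}), and Weigl and Schiela \cite{WS} have developed a local theory on Banach manifolds, based on Newton differentiability. The first one is the hypothesis from which the proof in \cite{FFY} starts. It is also the continuity required of $C^1$ maps in much of infinite-dimensional geometry \cite{Ham}, and it is the subject of this paper.

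We determine how fast a singularity can be found under this hypothesis, on every strong Riemannian manifold modelled on the separable infinite-dimensional Hilbert space. Suppose that the spectrum of $\nabla X(p_*)$ lies in a compact set $\Sigma$ not containing $0$, and let $q(\Sigma)$ be the convergence factor of polynomial iterations for linear systems with spectrum in $\Sigma$. For every method that examines the field near finitely many points per step, and every sequence $a_k\to0$, we construct one field on which the error is at least $a_kq(\Sigma)^k$ for all large $k$ (Theorem~\ref{th:main}). The field is Fr\'echet differentiable everywhere and smooth away from $p_*$. The method may be random and may use derivatives of all orders. Since every rate in $(q(\Sigma),1)$ is attained using values of $X$ alone, derivatives do not improve the worst-case rate. The same conclusion holds for locally strongly convex minimization (Theorem~\ref{th:convex}). Newton's method itself can fail even when $\nabla X(p_*)$ is the identity (Theorem~\ref{th:newton}).

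The closest lower bounds that we know are the following. Nemirovsky \cite{Nem} and Nesterov \cite[Section 2.1]{Nes} bound the rate of methods that use only values of the field. Their examples are affine fields, which Newton's method solves in one step. Arjevani and Shamir \cite{AS} showed that deterministic second-order methods need on the order of $\sqrt\kappa\log(1/\varepsilon)$ steps for smooth strongly convex problems. Their function is finite-dimensional and depends on $\varepsilon$, so the bound does not restrict the asymptotic rate on a fixed problem. With a Lipschitz Hessian, the dependence on the accuracy is only $\log\log(1/\varepsilon)$ \cite{ASS}. Kummer's example of the failure of Newton's method \cite{Kum} has a discontinuous derivative. Our proof combines a resisting oracle in the manner of \cite{Nem} with a smooth truncation of coordinate expansions, a device that goes back to Moulis \cite{Mou}. We tie the truncation level to the residual. As a result, the germ of the field at any point other than $p_*$ reveals only finitely many columns of $\nabla X(p_*)$.

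Section 2 fixes the setting and proves two auxiliary lemmas. Section 3 determines the best rate, Section 4 treats Newton's method, and Section 5 contains some closing comments.

\section{Basic definitions and auxiliary results}

Let $H$ be a real Hilbert space with norm $|\cdot|$ and orthonormal basis $e_1,e_2,\dots$. We write $x_i=\ip{x}{e_i}$, denote by $P_i$ the orthogonal projection onto the span of $e_1,\dots,e_i$, with $P_0=0$, and put $x^{(i)}=x-P_{i-1}x$. The spectrum of a real operator is that of its complexification.

{\it In all that follows, $\m$ is a connected metrizable smooth manifold modelled on $H$, with a smooth Riemannian metric that is strong, i.e., induces the topology of each tangent space.} The facts that we need can be found in \cite{Kli}. Around an arbitrary point of $\m$, fix a chart that identifies an open set $\Omega$ with a ball of $H$ of centre $0$ and radius at most $1$, and in which the metric is $\ip{G(x)u}{v}$ with $G(0)=I$. A vector field $X$ on $\Omega$ is represented by a map $F:\Omega\to H$, and
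\begin{equation}\label{eq:chart}
\nabla X(x)v=DF(x)v+\Gamma_x(v,F(x)),\qquad \exp_xv=x+v+O(|v|^2).
\end{equation}
Here $\Gamma$ is smooth with values in the bounded bilinear maps, and the error term is locally uniform in $x$. The Riemannian distance $d$ induces the topology of $\m$, and $d(x,x_*)/|G(x_*)^{1/2}(x-x_*)|\to1$ as $x\to x_*$. Hence for each $x_*\in\Omega$ there is $c>0$ such that
\begin{equation}\label{eq:dist}
d(x,x_*)\ge c\,|x-x_*|,\qquad x\in\Omega.
\end{equation}

We call $X$ {\it admissible}, with singularity $p_*\in\Omega$, if $X$ is Fr\'echet differentiable on $\Omega$, the map $\nabla X:T\Omega\to T\Omega$ is continuous, $X(p_*)=0$, and $\nabla X(p_*)$ is an isomorphism. In the chart we write $x_*$ for $p_*$.

\begin{remark}\label{re:cont}
Suppose that $F$ is smooth away from $x_*$ and Fr\'echet differentiable at $x_*$, that $DF$ is bounded near $x_*$, and that $DF(x)e_m\to DF(x_*)e_m$ as $x\to x_*$, for every $m$. Then $(x,v)\mapsto DF(x)v$ is continuous. By \eqref{eq:chart}, the fields represented by $F$ and by $G^{-1}F$ both have a covariant derivative that is continuous on $T\Omega$.
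\end{remark}

Newton's method iterates the map $N_X(p)=\exp_p(-\nabla X(p)^{-1}X(p))$.

\begin{lemma}\label{le:chart}
Let $F$ be differentiable with $F(x_*)=0$, and suppose that $DF(x)^{-1}$ exists and is bounded near $x_*$. Then the same is true of $\nabla X(x)^{-1}$, the map $N_X$ is defined near $x_*$, and
$$
N_X(x)-x_*=DF(x)^{-1}\big[DF(x)(x-x_*)-F(x)\big]+O(|x-x_*|^2).
$$
\end{lemma}
\begin{proof}
Since $F(x)=O(|x-x_*|)$, we have $\nabla X(x)=DF(x)+O(|x-x_*|)$ in operator norm. By Banach's lemma, $\nabla X(x)^{-1}=DF(x)^{-1}+O(|x-x_*|)$. Insert this in the expansion of $\exp_x$ in \eqref{eq:chart}.
\end{proof}

\begin{remark}\label{re:norm}
If $X$ is admissible and $DF$ is continuous at $x_*$ in operator norm, then Lemma~\ref{le:chart} applies and the bracket is $o(|x-x_*|)$. Newton's method then converges locally and superlinearly.
\end{remark}

We next define the methods to which our bounds apply. Fix a probability space and integers $m_k\ge1$. A {\it method} on a class of vector fields, or of functions, assigns to each member $Y$ of the class and each $k\ge0$ a batch $Q_k(Y)$ of $m_k$ random points of $\Omega$. The only requirement is that, for every outcome,
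\begin{equation}\label{eq:local}
\widetilde Y=Y\text{ on a neighbourhood of }Q_0(Y)\cup\dots\cup Q_{k-1}(Y)\quad\Longrightarrow\quad Q_k(\widetilde Y)=Q_k(Y).
\end{equation}
Thus $Q_0$ is a batch of starting points with an arbitrary law, and each later batch may depend on the whole germ of $Y$ at the earlier points. We measure the error by the distance $d(Q_k,p_*)$ from $p_*$ to the nearest point of the batch. Newton's method is an example, if we let it stay put whenever its step is undefined or leaves $\Omega$.

Finally, let $\Sigma\subset\mathbb C\setminus\{0\}$ be nonempty, compact and symmetric about the real axis. We denote by $\mathcal X(\Sigma)$ the class of admissible fields for which $\nabla X(p_*)$ has spectrum in $\Sigma$. Let $\mathcal P_k$ be the set of real polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$, and put
$$
q(\Sigma)=\inf\Big\{\max_{\Sigma}|\varphi|^{1/k}:\ k\ge1,\ \varphi\in\mathcal P_k\Big\}\in[0,1].
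$$
It is classical \cite{DTT,Ran} that $q(\Sigma)>0$ if and only if $\Sigma$ has positive logarithmic capacity, and that $q([1,\kappa])=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For the unit circle, $q=1$ by the maximum principle. The next lemma provides a linear equation that is hard for polynomials of all degrees at once.

\begin{lemma}\label{le:model}
Let $q=q(\Sigma)>0$, and let $\alpha_0>\alpha_1>\cdots$ tend to $0$. There exist a separable real Hilbert space $\mathcal H$, a normal operator $\widehat A$ on $\mathcal H$ with spectrum in $\Sigma$, a vector $\widehat b$ of norm $\alpha_0$, and infinite-dimensional subspaces $\mathcal H_0\subset\mathcal H_1\subset\cdots$ with dense union, such that $\widehat b\in\mathcal H_1$, $\widehat A\mathcal H_k\subset\mathcal H_{k+1}$ and
\begin{equation}\label{eq:model}
|\widehat Au-\widehat b|\ge\alpha_kq^k,\qquad u\in\mathcal H_k,\quad k\ge0.
\end{equation}
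If $\Sigma\subset\mathbb R$, then $\widehat A$ is self-adjoint.
\end{lemma}
\begin{proof}
Let $\mathcal C\subset C(\Sigma,\mathbb R)$ be the convex hull of the functions $q^{-2k}|\varphi|^2$, where $k\ge0$ and $\varphi\in\mathcal P_k$. Take finitely many $\varphi_i\in\mathcal P_{k_i}$ and positive integers $n_i$, and put $n=\sum n_i$ and $K=\sum n_ik_i$. The inequality of arithmetic and geometric means gives
$$
\sum_i\frac{n_i}{n}\,q^{-2k_i}|\varphi_i|^2\ge\Big(q^{-K}\Big|\prod_i\varphi_i^{n_i}\Big|\Big)^{2/n}.
$$
The product belongs to $\mathcal P_K$, so the maximum of the right side on $\Sigma$ is at least $1$. By continuity in the weights, $\mathcal C$ is disjoint from the open convex set $\{g:\max g<1\}$. A functional separating these sets is bounded above on the nonpositive functions, and so it is a positive measure. Normalizing it, we obtain a probability measure $\mu$ on $\Sigma$ such that
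\begin{equation}\label{eq:mu}
\int|\varphi|^2\,d\mu\ge q^{2k},\qquad \varphi\in\mathcal P_k,\quad k\ge0.
\end{equation}
By Carath\'eodory's theorem, for each $j\ge0$ there is a finitely supported probability measure $\mu_j$ on $\Sigma$ that agrees with $\mu$ on the functions $\operatorname{Re}(z^m\bar z^n)$, $0\le m,n\le j$. It satisfies \eqref{eq:mu} for $k\le j$.

Let $\mathcal H=\ell^2(\mathbb C)\oplus\bigoplus_{j\ge0}L^2(\mu_j,\mathbb C)$, regarded as a real space. Let $\widehat A$ be multiplication by a fixed point of $\Sigma$ on the first summand, and by $z$ on the others. Let $\widehat b$ have component $0$ in $\ell^2(\mathbb C)$ and the constant component $w_j=(\alpha_j^2-\alpha_{j+1}^2)^{1/2}$ in $L^2(\mu_j,\mathbb C)$. Let $\mathcal H_k$ consist of the vectors whose component in $L^2(\mu_j,\mathbb C)$ is a real polynomial of degree less than $k$ for every $j\ge k$ (the zero polynomial if $k=0$). If $u\in\mathcal H_k$ and $j\ge k$, then the $j$th component of $\widehat b-\widehat Au$ is $w_j\varphi_j$ with $\varphi_j\in\mathcal P_k$. Hence $|\widehat Au-\widehat b|^2\ge q^{2k}\sum_{j\ge k}w_j^2=q^{2k}\alpha_k^2$. The other assertions follow directly from the definitions.
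\end{proof}

\section{The best rate of convergence}

Our first aim is to turn a linear equation $Ax=b$ into an admissible field whose germs reveal only finitely many columns of $A$. Fix $L\ge1$, $\eta\in(0,1]$, and a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In this section, $C$ denotes constants that depend only on $\chi$. Let $A$ be an invertible operator on $H$ with $\|A\|\le L$, and let $b=Ax_*$ with $x_*\in\Omega$. For $x\in\Omega$ and $i\ge1$, define
$$
r=|Ax-b|,\qquad r_i=|AP_{i-1}x-b|,\qquad t_i=\big(|x^{(i)}|^2+4^{-i}\big)^{1/2},
$$
$$
\Lambda_i=\log\frac{r_i^2}{64L^2t_i},\qquad \theta_i=\chi(\eta\Lambda_i),\qquad \sigma=\frac{e^{-1/\eta}}{256L^2}.
$$
We set $\theta_i=0$ where $r_i=0$, so that $\theta_i$ is smooth on $\Omega$. Let $\mathcal I=\{i:\Lambda_i(x)\ge0\}$ and $\mathcal J=\{i:0\le\Lambda_i(x)\le1/\eta\}$. Then $\theta_i(x)=0$ for $i\notin\mathcal I$, and all derivatives of $\theta_i$ vanish at $x$ for $i\notin\mathcal J$.

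\begin{lemma}\label{le:cut}
For every $x\in\Omega$ and $v\in H$, the following hold.
\begin{itemize}
\item[i)] If $t_{N+1}<\sigma r^2$ at $x$, then $x$ has a neighbourhood on which $\theta_i=1$ for all $i>N$.
\item[ii)] If $i\in\mathcal I$, then $2^{-i}\le t_i\le r^2/(16L^2)\le r/(8L)$. If $i\in\mathcal J$, then also $t_i\ge\sigma r^2$.
\item[iii)] If $i\in\mathcal J$, then $\|D\theta_i\|\le C\eta/t_i$, $\|D^2\theta_i\|\le C\eta/t_i^2$, and
$$
D^2\theta_i(v,v)\le C\eta\Big(\frac{\eta|v|^2}{t_i^2}+\frac{L^2|v|^2}{r^2}+\frac{\ip{x^{(i)}}{v}^2}{t_i^4}\Big).
$$
If moreover $m<i$, then $|D\theta_i\,e_m|\le CL/r$ and $\|D^2\theta_i(e_m,\cdot)\|\le CL/(rt_i)$.
\item[iv)] If real numbers $y_i$ satisfy $\sum_{l\ge i}y_l^2\le\beta t_i^2$ for all $i$, then
$$
\sum_{i\in\mathcal I}y_i^2\le\beta\min\Big\{r^4,\frac{r^2}{64L^2}\Big\},\qquad
\sum_{i\in\mathcal J}\frac{y_i^2}{t_i^2}\le\frac{C\beta}{\eta},\qquad
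\sum_{i\ge1}\frac{y_i^2\ip{x^{(i)}}{v}^2}{t_i^4}\le64\beta|v|^2.
$$
\end{itemize}
\end{lemma}
\begin{proof}
Note that $r,r_i\le2L$, that $|r_i-r|\le Lt_i$, and that $t_i$ decreases to $0$.

The hypothesis of i) is an open condition. Where it holds, each $i>N$ satisfies $Lt_i\le r/2$. Hence $r_i\ge r/2$ and $e^{\Lambda_i}\ge1/(256L^2\sigma)=e^{1/\eta}$, which proves i). If $i\in\mathcal I$, then $Lt_i\le r_i/32$, so $r/2\le r_i\le2r$. Item ii) now follows from the definitions of $\mathcal I$ and $\mathcal J$.

For iii), we have $\|D^n\log r_i\|\le(L/r_i)^n$ for $n=1,2$, and $L/r_i\le\min\{1/t_i,2L/r\}$. Also
$$
D\log t_i\,(v)=\frac{\ip{x^{(i)}}{v}}{t_i^2},\qquad
D^2\log t_i\,(v,v)=\frac{|v^{(i)}|^2}{t_i^2}-\frac{2\ip{x^{(i)}}{v}^2}{t_i^4}.
$$
Substitute these in $D\theta_i=\eta\chi'D\Lambda_i$ and $D^2\theta_i=\eta^2\chi''D\Lambda_i\otimes D\Lambda_i+\eta\chi'D^2\Lambda_i$. For the one-sided bound, discard the term $-\eta\chi'|v^{(i)}|^2/t_i^2\le0$. For the last two bounds, use that $t_i$ does not depend on $x_m$.

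The first bound in iv) follows from ii), applied to the least element of $\mathcal I$. For the others, let $Z_n=\{i:2^{-n-1}<t_i\le2^{-n}\}$ for $n\in\mathbb Z$. Then
$$
\sum_{i\in Z_n}x_i^2\le4^{-n},\qquad \sum_{i\in Z_n}y_i^2/t_i^2\le4\beta.
$$
By ii), $\mathcal J$ meets at most $C/\eta$ of the sets $Z_n$, which gives the second bound. Put $\nu_n=(\sum_{i\in Z_n}v_i^2)^{1/2}$. For $i\in Z_n$, the Cauchy--Schwarz inequality gives
$$
\frac{\ip{x^{(i)}}{v}^2}{t_i^2}\le4\Big(\sum_{s\ge0}2^{-s}\nu_{n+s}\Big)^2\le8\sum_{s\ge0}2^{-s}\nu_{n+s}^2.
$$
The sum of the right side over $n$ is $16|v|^2$, which gives the third bound.
\end{proof}

We use the functions $\theta_i$ to replace $A$ by the identity on a tail of $x$ that is much smaller than the residual. Define
\begin{equation}\label{eq:F}
F(x)=Ax-b-(A-I)S(x),\qquad S(x)=\sum_{i\ge1}\theta_i(x)\,x_ie_i.
\end{equation}

\begin{lemma}\label{le:field}
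The field represented by $F$ is admissible, is smooth away from $x_*$, and vanishes only at $x_*$. Moreover, $DF(x_*)=A$ and the following hold.
\begin{itemize}
\item[i)] If $t_{N+1}<\sigma r^2$ at $x$, then the germ of $F$ at $x$ is determined by $b,Ae_1,\dots,Ae_N$.
\item[ii)] If $\ip{Av}{v}\ge\gamma|v|^2$ for all $v$, with $\gamma>0$, and $\eta$ is small enough in terms of $L$ and $\gamma$, then $DF(x)^{-1}$ exists and is bounded on $\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Near a point as in i), Lemma~\ref{le:cut}~i) gives
$$
F(x)=x-b+\sum_{i\le N}(1-\theta_i(x))\,x_i\,(A-I)e_i,
$$
and $\theta_i$ involves only $b,Ae_1,\dots,Ae_{i-1}$. This proves i). Every $x\ne x_*$ satisfies the hypothesis of i) for some $N$, so $F$ is smooth there.

Apply Lemma~\ref{le:cut}~iv) with $y_i=x_i$ and $\beta=1$. We get $|S(x)|\le\min\{r^2,r/(8L)\}$. Hence $|F(x)|\ge3r/4$, and $F$ is Fr\'echet differentiable at $x_*$ with $F(x_*)=0$ and $DF(x_*)=A$. For $x\ne x_*$ we have $DS(x)=\Theta+T$, where $\Theta$ is the diagonal operator with entries $\theta_i(x)$ and $Tv=\sum_{i\in\mathcal J}(D\theta_i\,v)x_ie_i$. By Lemma~\ref{le:cut},
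$$
\|T\|^2\le C\eta^2\sum_{i\in\mathcal J}x_i^2/t_i^2\le C\eta,
$$
so $DF$ is bounded. Fix $m$. If $r^2<2^{-m}$, then every element of $\mathcal I$ exceeds $m$. In that case $\Theta e_m=0$ and $|Te_m|\le(CL/r)\,r^2$. Thus $DF(x)e_m\to Ae_m$ as $x\to x_*$, and admissibility follows from Remark~\ref{re:cont}.

To prove ii), let $x\ne x_*$ and $M=A(I-\Theta)+\Theta$, so that $\|DF(x)-M\|\le CL\sqrt\eta$. Given $v$, put $u=(I-\Theta)v$. Since $\ip{\Theta v}{u}\ge0$, we have $\ip{Mv}{u}\ge\gamma|u|^2$, and so $|u|\le|Mv|/\gamma$. From $v=Mv-(A-I)u$ we obtain $|v|\le(1+2L/\gamma)|Mv|$. As $M-I$ has finite rank, $M$ is invertible, with $\|M^{-1}\|\le1+2L/\gamma$. Banach's lemma finishes the proof.
\end{proof}

To obtain a gradient field, we truncate a Cholesky expansion instead. Suppose that $A$ is self-adjoint and that $\lambda$ lies strictly below its spectrum. Put $B=A-\lambda I$ and $\beta=\|B\|$. Let $u_1,u_2,\dots$ be obtained from $e_1,e_2,\dots$ by the Gram--Schmidt process in the inner product $\ip{B\,\cdot}{\cdot}$, and define
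\begin{equation}\label{eq:f}
y_i(x)=\ip{Bu_i}{x},\qquad h(x)=\frac12\sum_{i\ge1}\theta_i(x)\,y_i(x)^2,\qquad f(x)=\frac12\ip{Ax}{x}-\ip{b}{x}-h(x).
\end{equation}

\begin{lemma}\label{le:function}
The function $f$ is smooth away from $x_*$, its Riemannian gradient is admissible with singularity $x_*$, and $D^2f(x_*)=A$. For all $x\in\Omega$ and $v\in H$,
\begin{equation}\label{eq:convex}
(\lambda-C\beta\sqrt\eta)\,|v|^2\le D^2f(x)(v,v)\le(\|A\|+C\beta)\,|v|^2.
\end{equation}
If $t_{N+1}<\sigma r^2$ at $x$, then the germ of $f$ at $x$ is determined by $b,Ae_1,\dots,Ae_N$.
\end{lemma}
\begin{proof}
Parseval's identity gives $\sum_iy_i(v)^2=\ip{Bv}{v}$. Hence, near a point where $t_{N+1}<\sigma r^2$,
$$
f(x)=\frac\lambda2|x|^2-\ip{b}{x}+\frac12\sum_{i\le N}(1-\theta_i(x))\,y_i(x)^2.
$$
Since $Bu_i$ is determined by $Ae_1,\dots,Ae_i$, this proves the last assertion, and also smoothness away from $x_*$.

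We have $y_l(e_m)=0$ for $m<l$, so $\sum_{l\ge i}y_l(x)^2\le\ip{Bx^{(i)}}{x^{(i)}}\le\beta t_i^2$. Thus Lemma~\ref{le:cut}~iv) applies to $y_i=y_i(x)$. For $x\neq x_*$,
\begin{align*}
Dh(v)&=\sum\theta_i\,y_i\,y_i(v)+\frac12\sum y_i^2\,D\theta_i\,v,\\
D^2h(v,w)&=\sum\theta_i\,y_i(v)y_i(w)+\sum y_i\big[y_i(v)D\theta_i\,w+y_i(w)D\theta_i\,v\big]+\frac12\sum y_i^2\,D^2\theta_i(v,w).
\end{align*}
Lemma~\ref{le:cut} gives $h=O(r^4)$ and $\|Dh\|=O(r^2)$. Therefore $f$ is twice Fr\'echet differentiable at $x_*$, with $Df(x_*)=0$ and $D^2f(x_*)=A$.

Consider the three sums in $D^2h(v,v)$. The first lies between $0$ and $\ip{Bv}{v}$. By the Cauchy--Schwarz inequality, the absolute value of the second is at most
$$
C\eta\Big(\sum_{i\in\mathcal J}y_i^2/t_i^2\Big)^{1/2}\beta^{1/2}|v|^2\le C\beta\sqrt\eta\,|v|^2.
$$
The absolute value of the third is at most $C\beta|v|^2$. Moreover, the one-sided bound in Lemma~\ref{le:cut}~iii), together with the three bounds in iv), shows that the third sum is at most $C\beta\eta|v|^2$. This proves \eqref{eq:convex}.

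Finally, let $r^2<2^{-m}$. Then every $i\in\mathcal I$ exceeds $m$, so $y_i(e_m)=0$ for these $i$, and Lemma~\ref{le:cut} gives
$$
\|D^2h(e_m,\cdot)\|\le\beta r^2\,\frac{CL}{r}+\beta r^4\,\frac{CL}{\sigma r^3}=O(r).
$$
Admissibility follows from Remark~\ref{re:cont}, applied to the gradient of $f$ in $H$.
\end{proof}

We now choose $A$ against a given method. Let $q=q(\Sigma)>0$, let $a_k>0$ tend to $0$, and apply Lemma~\ref{le:model} with
$$
\alpha_k=\varepsilon\Big(2^{-k}+\sup_{i\ge k/2}\sqrt{a_i}\Big),\qquad \varepsilon>0.
$$
Note that $\alpha_{2k}/a_k\to\infty$. For each orthogonal isomorphism $W:H\to\mathcal H$, put $A_W=W^{-1}\widehat AW$ and $b_W=W^{-1}\widehat b$. The solution $x_*=A_W^{-1}b_W$ satisfies
\begin{equation}\label{eq:small}
|x_*|\le\alpha_0/\min_\Sigma|z|,
\end{equation}
and we take $\varepsilon$ so small that this places $x_*$ in $\Omega$. Let $L=\max\{1,\max_\Sigma|z|\}$, fix $\eta$, and let $Y_W$ be the field \eqref{eq:F} built from $A_W$ and $b_W$. If $\Sigma\subset\mathbb R$, we may instead fix $\lambda<\min\Sigma$ and let $Y_W$ be the function \eqref{eq:f}. The next lemma holds for both choices.

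\begin{lemma}\label{le:adversary}
For every method defined on the family $\{Y_W\}$, there is $W$ such that, almost surely, $d(Q_k(Y_W),x_*)\ge a_kq^k$ for all large $k$.
\end{lemma}
\begin{proof}
Fix vectors $g_k\in\mathcal H_k$ whose span is dense in $\mathcal H$; zero vectors are allowed. We construct linear isometries $W_k:D_k\to\mathcal H_{k+1}$ on finite-dimensional subspaces $D_k\subset H$, each extending the previous one, together with compact sets $K_k\subset\Omega$. By a {\it completion} of $W_k$ we mean an orthogonal isomorphism $H\to\mathcal H$ that extends it. We start with $D_0=\mathbb Re_1$ and $W_0e_1=\widehat b/\alpha_0$.

Given $W_k$, choose any completion $V_k$. Borel probability measures on $\Omega$ are tight, so there is a compact set $K_k\subset\Omega$ for which the event
\begin{equation}\label{eq:event}
Q_i(Y_{V_k})\subset K_k\quad\text{for all }i\le k
\end{equation}
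has probability at least $1-2^{-k}$. Put $\delta_k=\alpha_{k+1}q^{k+1}/2$. By Dini's theorem, there is $N>k$ such that
$$
t_{N+1}<\min\{\delta_k/L,\ \sigma\delta_k^2\}\quad\text{on }K_k.
$$
Since $\mathcal H_{k+1}$ has infinite dimension, $W_k$ extends to an isometry $W_k':D_k+P_NH\to\mathcal H_{k+1}$. Since $H$ has infinite dimension, $W_k'$ extends to an isometry $W_{k+1}:D_{k+1}\to\mathcal H_{k+2}$ whose range contains $g_k$ and $\widehat AW_k'e_1,\dots,\widehat AW_k'e_N$.

Let $W$ be any completion of $W_{k+1}$ and let $x\in K_k$. Then $WP_Nx\in\mathcal H_{k+1}$, and \eqref{eq:model} gives
\begin{equation}\label{eq:res}
|A_Wx-b_W|\ge|\widehat AWP_Nx-\widehat b|-Lt_{N+1}\ge\delta_k.
\end{equation}
In particular, $t_{N+1}<\sigma r^2$ at $x$. The vectors $b_W,A_We_1,\dots,A_We_N$ are the same for all completions of $W_{k+1}$. By Lemma~\ref{le:field} or Lemma~\ref{le:function}, it follows that
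\begin{equation}\label{eq:same}
Y_W=Y_{V}\text{ near }K_k\quad\text{for any two completions }W,V\text{ of }W_{k+1}.
\end{equation}

The union of the maps $W_k$ has dense domain and dense range. It therefore extends to an orthogonal isomorphism $W$, which is a completion of every $W_k$. By the Borel--Cantelli lemma, almost surely there is $j$ such that \eqref{eq:event} holds for all $k\ge j$. We claim that then $Q_i(Y_W)\subset K_{j+i}$ for every $i\ge0$. Suppose that this holds for all indices less than $i$, and let $k=j+i$. Both $W$ and $V_k$ are completions of $W_k$. By \eqref{eq:same}, $Y_W$ and $Y_{V_k}$ coincide near $K_0\cup\dots\cup K_{k-1}$, and hence near the batches $Q_l(Y_W)$ with $l<i$. Now \eqref{eq:local} and \eqref{eq:event} give $Q_i(Y_W)=Q_i(Y_{V_k})\subset K_k$, which proves the claim.

By \eqref{eq:dist} and \eqref{eq:res}, for $i>j$ we obtain
$$
d(Q_i(Y_W),x_*)\ge\frac{c\,\delta_{i+j}}{L}\ge\frac{c\,q^{j+1}}{2L}\,\alpha_{2i}\,q^i.
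$$
The lemma follows because $\alpha_{2i}/a_i\to\infty$.
\end{proof}

We can now prove the main result. Its second item is the classical restarted polynomial iteration, implemented with finite differences, and it shows that the first item is sharp.

\begin{theorem}\label{th:main}
Let $\Sigma\subset\mathbb C\setminus\{0\}$ be nonempty, compact and symmetric about the real axis, and let $q=q(\Sigma)$.
\begin{itemize}
\item[i)] Suppose that $q>0$, and let $a_k>0$ tend to $0$. For every method on $\mathcal X(\Sigma)$ there is $X\in\mathcal X(\Sigma)$, with a unique singularity $p_*$ and smooth away from it, such that almost surely
$$
d(Q_k(X),p_*)\ge a_k\,q^k\qquad\text{for all large }k.
$$
If $\Sigma\subset\{\operatorname{Re}z>0\}$, one can also require that $\nabla X(p)^{-1}$ exist and be bounded near $p_*$.
\item[ii)] Suppose that $q<q'<1$. There is a deterministic iteration, using one value of $X$ per step, such that $d(p_k,p_*)=O(q'^{\,k})$ for every $X\in\mathcal X(\Sigma)$ and every $p_0$ close enough to $p_*$.
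\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:field} and \eqref{eq:chart}, the field $Y_W$ has covariant derivative $A_W$ at its singularity, so it belongs to $\mathcal X(\Sigma)$. The bound in i) is then Lemma~\ref{le:adversary}. If $\operatorname{Re}z\ge\gamma>0$ on $\Sigma$, then $\ip{A_Wv}{v}\ge\gamma|v|^2$ by normality. Taking $\eta$ small, we obtain the last assertion of i) from Lemma~\ref{le:field}~ii) and Lemma~\ref{le:chart}.

For ii), choose $m$ and $\varphi(z)=1+c_1z+\dots+c_mz^m$ in $\mathcal P_m$ with $\max_\Sigma|\varphi|<q'^{\,m}$. One cycle of the iteration, starting at $x$, computes
$$
v_1=F(x),\qquad v_{i+1}=F(x+v_i)-F(x)\quad(1\le i<m),\qquad x^+=x+\sum_{i=1}^mc_iv_i.
$$
It uses $m$ values of $F$. Let $A=DF(x_*)$. Fr\'echet differentiability at $x_*$ gives $v_i=A^i(x-x_*)+o(|x-x_*|)$ by induction, and hence $x^+-x_*=\varphi(A)(x-x_*)+o(|x-x_*|)$. The spectral radius of $\varphi(A)$ is less than $q'^{\,m}$, so the same is true of its operator norm for some equivalent norm on $H$. Near $x_*$, each cycle therefore multiplies the error in this norm by at most $q'^{\,m}$. The intermediate points lie within $O(|x-x_*|)$ of $x_*$, which proves ii).
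\end{proof}

The lower bound does not come from starting too far from the singularity.

\begin{corollary}\label{co:dense}
Consider a deterministic iteration that defines a method on $\mathcal X(\Sigma)$ for each starting point, and a countable dense set $\Delta\subset\Omega$.
\begin{itemize}
\item[i)] If $\Sigma$ has positive capacity, there is $X\in\mathcal X(\Sigma)$ on which the iteration converges superlinearly to $p_*$ from no point of $\Delta$.
\item[ii)] If $\Sigma$ is the unit circle and $a_k>0$ tends to $0$, there is $X\in\mathcal X(\Sigma)$ such that, from every point of $\Delta$, the error is at least $a_k$ for all large $k$.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main}~i) with a random starting point that takes each value in $\Delta$ with positive probability. For the first item, take $a_k=1/(k+1)$.
\end{proof}

Nor does the lower bound disappear in convex minimization, where the method also sees the values of the function.

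\begin{theorem}\label{th:convex}
Let $\kappa>1$ and $0<q<(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every method on the functions $f$ with $\operatorname{grad}f\in\mathcal X([1,\kappa])$, there is such a function, with a unique critical point $p_*$ and smooth away from it, for which:
\begin{itemize}
\item[i)] the spectrum of $\operatorname{Hess}f(p)$ lies in $[1,C\kappa]$ for all $p$ near $p_*$, where $C$ is an absolute constant;
\item[ii)] almost surely, $d(Q_k(f),p_*)\ge q^k$ for all large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $\tau>0$ so small that $\Sigma=[1+3\tau,\kappa-\tau]$ satisfies $q(\Sigma)>q$. Use the functions \eqref{eq:f} with $\lambda=1+2\tau$, so that $\beta\le\kappa$. For small $\eta$, inequality \eqref{eq:convex} gives $(1+\tau)I\le D^2f\le C\kappa I$ on the ball $\Omega$. In particular, $x_*$ is the only critical point. The Riemannian Hessian is the form $D^2f-Df\circ\Gamma$, measured against $G$, and $Df(x)\to0$ as $x\to x_*$. By \eqref{eq:small}, $G(x_*)$ is as close to $I$ as we wish, uniformly in $W$, when $\varepsilon$ is small. For such $\varepsilon$, each function $Y_W$ satisfies i), and its Hessian at $x_*$ has spectrum in $[1,\kappa]$. Now apply Lemma~\ref{le:adversary} with $a_k=(q/q(\Sigma))^k$.
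\end{proof}

As in Corollary~\ref{co:dense}, this bound can be made to hold from a dense set of starting points. By Theorem~\ref{th:main}~ii), the constant $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ cannot be increased.

\section{Divergence of Newton's method}

Theorem~\ref{th:main} gives no obstruction when $\nabla X(p_*)$ is the identity. Newton's method can fail in this case too. In the following example, any step that reduces the error substantially is followed by escape from the singularity. The perturbation is a thin spiral, of the kind used by Nash \cite{Nash}.

\begin{theorem}\label{th:newton}
For every $p_*\in\m$ there are an admissible field $X$, smooth away from its singularity $p_*$ and with $\nabla X(p_*)=I$, and a neighbourhood $U$ of $p_*$, with the following properties.
\begin{itemize}
\item[i)] On $U$, the inverse $\nabla X(p)^{-1}$ exists and is bounded, and $N_X$ is defined.
\item[ii)] Every Newton sequence that starts at $p_0\ne p_*$ and stays in $U$ satisfies $d(p_{k+1},p_*)\ge d(p_k,p_*)/9$ for all $k$.
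\item[iii)] For every finite-dimensional subspace $V\subset T_{p_*}\m$ and every sufficiently small nonzero $v\in V$, the Newton sequence starting at $\exp_{p_*}v$ leaves $U$.
\end{itemize}
\end{theorem}
\begin{proof}
Centre the chart at $p_*$, and now write $r=|x|$. Let $\Pi_j$ be the plane spanned by $e_{2j-1}$ and $e_{2j}$, and let $\zeta_j(t)=e_{2j-1}\cos t+e_{2j}\sin t$. Let $R_j$ be the orthogonal projection onto the closed sum of the planes $\Pi_i$ with $i>j/2$ and $|i-j|\ge2$. Choose a smooth function $\psi$ supported in $(1/2,2)$ such that $\sum_{j\in\mathbb Z}\psi(2^jr)^2=1$ for $r>0$. Define $F(0)=0$ and, for $x\ne0$,
$$
s_j(x)=\big(|R_jx|^2+2^{-j}r^2\big)^{1/2},\qquad
F(x)=x+10\sum_{j\ge1}4^{-j}\psi(2^jr)\,\zeta_j\big(4^js_j(x)\big).
$$
Call $j$ {\it active} at $x$ if $1/2<2^jr<2$. At most two indices are active, and they are consecutive. Hence $F$ is smooth away from $0$, and $F(x)=x+O(r^2)$, so $DF(0)=I$.

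Let $r$ be small, and abbreviate $\psi_j=\psi(2^jr)$ and $\zeta_j'=\zeta_j'(4^js_j(x))$. Then
\begin{equation}\label{eq:DF}
DF(x)v=v+10\sum_j\psi_j\,\frac{\ip{R_jx+2^{-j}x}{v}}{s_j}\,\zeta_j'+O(r|v|).
\end{equation}
For active $j$ we have $2^{-j}r/s_j\le2^{-j/2}=O(\sqrt r)$. Thus $DF(x)=I+E+O(\sqrt r)$, where
$$
Ev=10\sum_j\psi_j\,\frac{\ip{R_jx}{v}}{s_j}\,\zeta_j'.
$$
We have $\|E\|\le10$. Also $E^2=0$, because $R_j\Pi_i=0$ when $i$ and $j$ are both active. Therefore $DF(x)^{-1}=I-E+O(\sqrt r)$. For fixed $m$, we have $Ee_m=0$ once $r$ is small. Remark~\ref{re:cont} and Lemma~\ref{le:chart} now give admissibility and i).

By \eqref{eq:DF}, $DF(x)x-F(x)=w(x)+O(r^2)$, where
$$
w(x)=10\sum_j\psi_js_j\zeta_j',\qquad |w(x)|^2=100\sum_j\psi_j^2s_j^2\ge50r^3.
$$
Since $Ew(x)=0$, Lemma~\ref{le:chart} yields
\begin{equation}\label{eq:N}
N_X(x)=w(x)+O\big(\sqrt r\,|w(x)|\big).
\end{equation}
Let $U=\{|x|<\delta\}$ with $\delta$ small. Then $|N_X(x)|\ge|x|^{3/2}$ on $U$. We claim that if $x\in U\setminus\{0\}$ and $x'=N_X(x)\in U$, then
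\begin{equation}\label{eq:escape}
|x'|/|x|\notin(1/8,8)\quad\Longrightarrow\quad|N_X(x')|\ge8|x'|.
\end{equation}
Let $i$ be active at $x$ and $j$ active at $x'$. The number $2^{j-i}$ lies strictly between $|x|/(4|x'|)$ and $4|x|/|x'|$, so the hypothesis gives $|i-j|\ge2$. From $|x'|\ge|x|^{3/2}$ we get $j<(3i+5)/2$, which is less than $2i$ when $\delta$ is small. Hence $R_j$ is the identity on $\Pi_i$, and so $R_jw(x)=w(x)$. For small $\delta$, \eqref{eq:N} now gives $s_j(x')\ge|R_jx'|\ge0.9|x'|$ for every $j$ active at $x'$. Thus $|w(x')|\ge9|x'|$, and \eqref{eq:N} at $x'$ proves the claim.

By \eqref{eq:escape} and induction, once a step multiplies $|x|$ by at most $1/8$, every later step multiplies it by at least $8$, until the sequence leaves $U$. Since $d(x,0)/|x|\to1$ as $x\to0$, this proves ii) for small $\delta$. Finally, let $x=\exp_0v=v+O(|v|^2)$ with $v\in V$. The projections $R_j$ tend to $0$ uniformly on the unit sphere of $V$. Hence $s_j(x)=o(r)$ for active $j$ as $v\to0$ in $V$, and \eqref{eq:N} gives $N_X(x)=o(|x|)$. Item iii) follows from \eqref{eq:escape}.
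\end{proof}

\section{Final Remarks}

Finite dimension cannot be dropped from the theorem of \cite{FFY} when continuity of $\nabla X$ is understood on the tangent bundle, and no other method restores the conclusion. This obstruction is specific to the purely qualitative hypothesis of that theorem. Indeed, suppose that for one positive function $\omega$ with $\omega(0+)=0$, every $v$ satisfies $|DF(x)v-DF(x_*)v|\le C_v\,\omega(|x-x_*|)$ on a fixed punctured neighbourhood of $x_*$. The uniform boundedness principle then gives continuity in operator norm, and Remark~\ref{re:norm} applies. Thus Lipschitz and H\"older conditions remain sufficient in infinite dimension, even when they are imposed one vector at a time.

We have not treated weak Riemannian metrics. We also do not know whether the field in Theorem~\ref{th:newton} can be the gradient of a strongly convex function, or whether $C\kappa$ can be replaced by $\kappa$ in Theorem~\ref{th:convex}.

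\end{document}
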